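# MAXIMUM WEIGHT PARTITIONS AND TWO-STAGE METHODS FOR DIAGONALLY DOMINANT LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The choice of blocks for two-stage methods with a block Jacobi outer iteration is studied. Szyld and Jones advise keeping the large entries of the matrix inside the blocks. A sharp limit is given on what any other choice can gain. Let the matrix be a nonsingular M-matrix, diagonally dominant by rows and by columns, and let the blocks be disjoint, bounded in size, and free in number. Suppose that, asymptotically, the best partition needs $\tau$ outer iterations to divide the error by $e$, and the point Jacobi method needs $\tau_J$. Then a partition of maximum weight needs at most $\tau+\sqrt{8\tau_J}$ with exact block solves, and at most $2\tau+\sqrt{8\tau_J}$ with any fixed number of Jacobi or Gauss–Seidel inner iterations. Examples show that the constant 8 and, for Gauss–Seidel, the factor 2 are best possible. The bounds can fail without diagonal dominance, or when a fixed number of blocks must be tightly balanced.

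**Key words.** block iterative methods, two-stage methods, M-matrices, comparison theorems, graph partitioning

**AMS(MOS) subject classifications.** 65F10, 65F08, 15B48

## 1. Introduction and preliminaries.

Szyld and Jones [14] studied two-stage methods for a linear system $Ax=b$ of order $n$. In their block methods, $A=M-N$ is the block Jacobi splitting, and each solve with $M$ is replaced by $p$ steps of an inner iteration based on $M=B-C$. The iteration matrices are

$$T_p=(B^{-1}C)^p+\sum_{j=0}^{p-1}(B^{-1}C)^jB^{-1}N,\qquad T_\infty=M^{-1}N. \tag{1}$$

Their Theorem 3.2 states that the spectral radii satisfy $\rho(T_p)\ge\rho(T_1)^p$ if $A^{-1}\ge0$, the outer splitting is regular, and the inner one is weak regular. How close one comes to this limit depends on the blocks, and a footnote in [14, §3.2] advises retaining as many large entries as possible.

In this paper we determine how far that advice can be improved. We read it as maximizing the sum of the moduli of the entries of $M$, and call such a partition *heaviest*. (The footnote names $B$. For symmetric matrices and inner Gauss–Seidel iterations, as in the experiments it accompanies, the two readings agree.)

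For $\rho(T)<1$ let $\tau(T)=-1/\log\rho(T)$, with $\tau(T)=0$ if $\rho(T)=0$. This is the asymptotic number of iterations that divide the error by $e$. Write $\tau_p(\Pi)=\tau(T_p)$ for a partition $\Pi$, and $\tau_J$ for the point Jacobi method. Let $A$ be a nonsingular M-matrix that is diagonally dominant by rows and by columns, and let the inner iteration be Jacobi or Gauss–Seidel. We show that if $\Pi$ is heaviest among the partitions with a given bound on the block size, then every other such partition $\Pi'$ obeys the lower bounds

$$\tau_\infty(\Pi')\ge\tau_\infty(\Pi)-\sqrt{8\tau_J},\qquad \tau_p(\Pi')\ge\tfrac12\left(\tau_p(\Pi)-\sqrt{8\tau_J}\right).$$

The constants do not depend on $n$, the block size, or the sparsity pattern. This may be unexpected, since the weight is a sum over the whole matrix, while one badly placed cut can determine the spectral radius. The bounds follow from a general comparison theorem in §2. They are proved and shown to be sharp in §3, and other ways of weighting the entries are examined in §4.

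Many algorithms look for dense or heavy diagonal blocks; see O'Neil and Szyld [12], Fritzsche, Frommer, and Szyld [7], Duff and Kaya [6], Sosonkina, Uçar, and Saad [13], and Vecharynski, Saad, and Sosonkina [16]. Cullum, Johnson, and Tůma [4] demonstrated that convergence can depend strongly on the partition. The comparison theorems of Varga [15] and of Lanzkron, Rose, and Szyld [9] require an entrywise ordering between splittings, which two partitions do not have in general. We know of no earlier bound on the loss of a heaviest partition against the best one.

Our tools are classical: a variational formula of Donsker–Varadhan type [5], the integration over level sets used for Cheeger's inequality [2], and Pinsker's inequality. The exchange step in §2 resembles the fusion moves of [10].

Let $D$ be the diagonal of $A$, $J=I-D^{-1}A$, and
$$E=\{(i,j): i\ne j,\ a_{ij}\ne0\},\qquad c_{ij}=|a_{ij}|\quad\text{for }(i,j)\in E .$$
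For $X\subseteq E$ and a function $z$ on $E$, write $z(X)=\sum_{(i,j)\in X}z_{ij}$. We call $c(X)$ the *weight* of $X$. Let $N_X$ have the entries $-a_{ij}$ on $X$ and zeros elsewhere, and let $M_X=A+N_X$.

Recall that if $M^{-1}\ge0$ and $N\ge0$, then $\rho(M^{-1}N)<1$ if and only if $M-N$ has a nonnegative inverse [1], [15]. If $A$ is a nonsingular M-matrix, so is $M_X$, and we put $\tau(X)=\tau(M_X^{-1}N_X)$. Thus $\tau_J=\tau(E)$. We assume that the directed graph $E$ has a cycle, since otherwise all our iteration matrices are nilpotent.

DEFINITION 1.1. A matrix $A$ with positive diagonal is called *dominant* if
$$\sum_j c_{ij}\le a_{ii}\quad\text{and}\quad\sum_j c_{ji}\le a_{ii}\qquad(i=1,\dots,n).$$
A nonsingular M-matrix is called *Perron scaled* if both sums equal $\rho(J)a_{ii}$ for every $i$.

Every nonsingular M-matrix becomes dominant when replaced by $\operatorname{diag}(w)A\operatorname{diag}(v)$, where $v=A^{-1}\mathbf 1$, $w=A^{-T}\mathbf 1$, and $\mathbf 1$ is the vector of ones. An irreducible one becomes Perron scaled if $v$ and $Dw$ are right and left Perron vectors of $J$. Such scalings change the iteration matrices below only by a similarity.

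We use Pinsker's inequality [3] in the following form. If $z$ is a probability vector and $y\ge0$ has sum at most one, then

$$\Big(\sum_k|z_k-y_k|\Big)^2\le2\sum_k z_k\log\frac{z_k}{y_k}. \tag{2}$$

This reduces to the usual statement for two probability vectors by adding one coordinate. In all sums containing logarithms, terms with zero coefficient are omitted.

## 2. Splittings of least weight.

We first express $\tau(X)$ as a maximum of functions that are additive in $X$. A *flow* is a function $z\ge0$ on $E$ with $z(E)=1$ and
$$\sum_jz_{ij}=\sum_jz_{ji}=:q_i\qquad(i=1,\dots,n).$$
Every flow satisfies

$$\sum_E z_{ij}(u_i-u_j)=0\quad\text{for all vectors }u. \tag{3}$$

The flows form a compact set, on which the function
$$R(z)=\sum_E z_{ij}\log\frac{z_{ij}\,a_{ii}}{q_i\,c_{ij}}$$
is continuous. The following lemma is a form of the variational formula for the Perron root. A proof is included to cover reducible matrices.

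LEMMA 2.1. *Let $A$ be a nonsingular M-matrix.*

(i) *Let $A(s)$ be obtained by multiplying each $a_{ij}$, $(i,j)\in E$, by $e^{s_{ij}}$, with $s_{ij}$ real. Then $A(s)$ has a nonnegative inverse if and only if $\sum_E s_{ij}z_{ij}<R(z)$ for every flow $z$.*

(ii) *Every flow satisfies $R(z)\ge1/\tau_J$, and $\tau(X)=\max_z z(X)/R(z)$ for every $X\subseteq E$.*

*Proof.* Let $G\ge0$ have positive entries exactly on $E$. We claim that

$$\log\rho(G)=\max_z\sum_E z_{ij}\log\frac{q_ig_{ij}}{z_{ij}}. \tag{4}$$

For $r>\rho(G)$, the vector $v=(rI-G)^{-1}\mathbf 1$ is positive and $Gv\le rv$. By (3) and the concavity of the logarithm,
$$\sum_E z_{ij}\log\frac{q_ig_{ij}}{z_{ij}}=\sum_E z_{ij}\log\frac{q_ig_{ij}v_j}{z_{ij}v_i}\le\log\sum_E\frac{q_ig_{ij}v_j}{v_i}\le\log r .$$
For equality in (4), take an irreducible principal submatrix of $G$ with spectral radius $\rho(G)>0$. Let $v$ and $u$ be its right and left Perron vectors, extended by zeros, with $u^Tv=1$. Then $z_{ij}=u_ig_{ij}v_j/\rho(G)$ is a flow with $q_i=u_iv_i$. On its support $q_ig_{ij}/z_{ij}=\rho(G)v_i/v_j$, so (3) gives equality.

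Now take $g_{ij}=e^{s_{ij}}c_{ij}/a_{ii}$. The matrix $A(s)=D(I-G)$ has a nonnegative inverse exactly when $\rho(G)<1$, and (i) follows from (4).

The choice $s=0$ shows that $R>0$. For $t>0$, let $s=1/t$ on $X$ and $s=0$ elsewhere, so that $A(s)=M_X-e^{1/t}N_X$. By (i), $\tau(X)<t$ if and only if $z(X)<tR(z)$ for every flow. This proves the formula in (ii), and $X=E$ gives the bound on $R$. □

If $A$ is Perron scaled, then $z=c/c(E)$ is a flow with $R(z)=1/\tau_J$. Hence

$$\tau(X)\ge\frac{c(X)}{c(E)}\,\tau_J. \tag{5}$$

In this scaling, then, a large gain over the Jacobi method requires $X$ to have small weight. Small weight alone does not suffice. If $A$ has the direct summand $\delta\begin{pmatrix}1&-\mu\\-\mu&1\end{pmatrix}$, putting its two off-diagonal positions in $X$ costs only $2\delta\mu$, yet forces $\rho(M_X^{-1}N_X)\ge\mu$. We shall use the fact that a set of least weight cannot be improved on any subset of the variables.

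DEFINITION 2.2. For $U\subseteq\{1,\dots,n\}$ and $k=0,1,2$, let $E_k(U)$ be the set of positions in $E$ with exactly $k$ indices in $U$. A family $\mathcal F$ of subsets of $E$ is *closed under splicing* if, for all $X,X'\in\mathcal F$ and all $U$, it contains
$$\big(X\cap E_0(U)\big)\cup E_1(U)\cup\big(X'\cap E_2(U)\big).$$

If $X$ has least weight in such a family, comparison with the spliced set gives, with $\alpha=1$,

$$c\big(X\setminus E_0(U)\big)\le\alpha\,c\big(X'\cap E_2(U)\big)+c\big(E_1(U)\big). \tag{6}$$

Values $\alpha>1$ are needed only in §3.3.

LEMMA 2.3. *Let $f\ge0$ be a vector and $\alpha\ge1$. Suppose that (6) holds for all sets $U_t=\{i:f_i>t\}$, $t\ge0$. Then, for every real function $z$ on $E$,*
$$z(X)\le\alpha\big(z(X')+\Delta\big),\qquad \Delta=\sum_E\big(|z_{ij}-c_{ij}f_i|+|z_{ij}-c_{ij}f_j|\big).$$

*Proof.* Put $u_{ij}=c_{ij}\max(f_i,f_j)$ and $l_{ij}=c_{ij}\min(f_i,f_j)$. The position $(i,j)$ has at least one index in $U_t$ when $t<\max(f_i,f_j)$, and both when $t<\min(f_i,f_j)$. Integrating (6) over $t$ therefore gives
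$$u(X)\le\alpha\,l(X')+u(E)-l(E).$$
Let $\chi$ and $\chi'$ be the indicator functions of $X$ and $X'$. It follows that
$$z(X)-\alpha z(X')\le\sum_E\big[\chi(z-u)-\chi'(z-l)+u-l\big]+(\alpha-1)\sum_{X'}(l-z).$$
For $(\chi,\chi')=(0,0),(1,0),(0,1),(1,1)$, the bracket equals $u-l$, $z-l$, $u-z$, $0$, respectively. In each case it is at most $|z-u|+|z-l|$. Thus each of the two sums is at most $\Delta$. □

THEOREM 2.4. *Let $A$ be a dominant nonsingular M-matrix. Let $\mathcal F$ be closed under splicing, and let $X$ have least weight in $\mathcal F$. Then, for every $X'\in\mathcal F$ and every flow $z$,*

$$z(X)\le z(X')+\sqrt{8R(z)}. \tag{7}$$

*Consequently $\tau(X)\le\tau(X')+\sqrt{8\tau_J}$. If $A$ is Perron scaled, then $\tau(X)\le\tau(X')+\sqrt{2\tau_J}$.*

*Proof.* Let $\gamma\le1$ be such that both sums in Definition 1.1 are at most $\gamma a_{ii}$. Given a flow $z$, put
$$f_i=\frac{q_i}{\gamma a_{ii}},\qquad y_{ij}=c_{ij}f_i,\qquad y^*_{ij}=c_{ij}f_j .$$
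The bound on the rows gives $y(E)\le1$, and the bound on the columns gives $y^*(E)\le1$. Both $f_i$ and $f_j$ are positive wherever $z_{ij}>0$, so by (3),
$$\sum_Ez_{ij}\log\frac{z_{ij}}{y^*_{ij}}=\sum_Ez_{ij}\log\frac{z_{ij}}{y_{ij}}=R(z)+\log\gamma .$$
Two applications of (2) show that the quantity in Lemma 2.3 satisfies

$$\Delta\le\sqrt{8\,(R(z)+\log\gamma)}. \tag{8}$$

With $\alpha=\gamma=1$, that lemma gives (7). Dividing by $R(z)$ and using Lemma 2.1(ii), we find
$$\frac{z(X)}{R(z)}\le\tau(X')+\sqrt{\frac8{R(z)}}\le\tau(X')+\sqrt{8\tau_J}.$$
Maximizing over $z$ gives the first bound on $\tau(X)$.

In the Perron scaled case take $\gamma=\rho(J)=e^{-\epsilon}$, where $\epsilon=1/\tau_J$. Since $4\epsilon(R-\epsilon)\le R^2$, we have $\sqrt{8(R-\epsilon)}/R\le\sqrt{2\tau_J}$, and the same argument applies. □

We remark that the theorem is not confined to block methods. The sets $X$ for which $E\setminus X$ has no directed cycle are closed under splicing. Hence, for a dominant nonsingular M-matrix, an ordering that maximizes the weight of the lower triangle is within $\sqrt{8\tau_J}$ of the best ordering for the Gauss–Seidel method. The theorem also applies when $M_X$ must be tridiagonal after a permutation, or must have a forest as its undirected graph.

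## 3. A comparison of partitions.

Fix a collection of *admissible* blocks that contains all singletons and is closed under taking subsets. The main example is the collection of sets with at most $m$ elements, where $m$ might be set by the size of a local memory. A partition $\Pi$ of the variables is admissible if its blocks are. Its *cut* $X_\Pi$ consists of the positions in $E$ whose indices lie in different blocks. An admissible partition is heaviest if it minimizes $c(X_\Pi)$.

The cuts of admissible partitions are closed under splicing. Indeed, the spliced set is the cut of the partition formed by the nonempty sets $S\setminus U$, $S\in\Pi$, and $S'\cap U$, $S'\in\Pi'$.

To describe the inner iteration, fix $Y\subseteq E$ and, with $X=X_\Pi$, use in (1)
$$M=M_X,\qquad N=N_X,\qquad B=M_{X\cup Y},\qquad C=N_{Y\setminus X}.$$
The choice $Y=E$ gives inner Jacobi iterations. The choice $Y=\{(i,j)\in E:i<j\}$ gives inner Gauss–Seidel iterations in the given order of the variables. The same $Y$ is used for all partitions being compared.

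### 3.1. Asymptotic convergence.

The lower bounds in the next lemma are known [9], [14]. We obtain them together with the upper bound from one expansion.

LEMMA 3.1. *If $A$ is a nonsingular M-matrix, then for every partition $\Pi$ and every $p\ge1$,*
$$\max\{\tau_\infty(\Pi),\ \tau(Y)/p\}\le\tau_p(\Pi)\le\tau_\infty(\Pi)+\tau(Y)/p .$$

*Proof.* Let $H=B^{-1}C\ge0$ and $G=B^{-1}N\ge0$. Then $T_p$ is the sum of the words $G,HG,\dots,H^{p-1}G,H^p$, which we call pieces. Every word $W$ in the letters $G,H$ factors uniquely into some number $k(W)$ of pieces, followed by a remainder $H^j$ with $0\le j<p$. Hence, for $t>0$,

$$\sum_{k\ge0}e^{k/t}\,T_p^k\sum_{j=0}^{p-1}H^j=\sum_We^{k(W)/t}\,W. \tag{9}$$

All terms are nonnegative, and the series converges if and only if $\rho(T_p)<e^{-1/t}$.

If $W$ contains $g$ letters $G$ and $h$ letters $H$, then

$$\max\{g,\ (g+h)/p-1\}\le k(W)\le g+h/p. \tag{10}$$

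For real $\xi,\eta$, the series $\sum_We^{\xi g+\eta h}W=\sum_k(e^\xi G+e^\eta H)^k$ converges if and only if $B-e^\xi N-e^\eta C$ has a nonnegative inverse. By Lemma 2.1(i), this means that

$$\xi\,z(X)+\eta\,z(Y\setminus X)<R(z)\quad\text{for every flow }z. \tag{11}$$

If $t>\tau(X)+\tau(Y)/p$, then (11) holds with $\xi=1/t$ and $\eta=1/(pt)$, so (9) converges by (10). This gives the upper bound.

Conversely, if (9) converges, then (10) shows that (11) holds for $(\xi,\eta)=(1/t,0)$ and for $\xi=\eta=1/(pt)$. Thus $\tau(X)<t$ and $\tau(Y)\le\tau(X\cup Y)<pt$. □

We can now prove the bounds announced in §1.

THEOREM 3.2. *Let $A$ be a dominant nonsingular M-matrix. Let $\Pi$ be a heaviest admissible partition, and let $\Pi'$ be any admissible partition. Then*
$$\tau_\infty(\Pi)\le\tau_\infty(\Pi')+\sqrt{8\tau_J},\qquad \tau_p(\Pi)\le2\,\tau_p(\Pi')+\sqrt{8\tau_J}\quad(p\ge1).$$
*If $A$ is Perron scaled, 8 may be replaced by 2.*

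*Proof.* The first inequality is Theorem 2.4. Together with Lemma 3.1 it gives
$$\tau_p(\Pi)\le\tau_\infty(\Pi')+\tau(Y)/p+\sqrt{8\tau_J}.$$
By the same lemma, each of the first two terms is at most $\tau_p(\Pi')$. The Perron scaled case is identical. □

With inner Jacobi iterations $T_1=J$, and the result of [14] says that the speedup $\sigma=\tau_J/\tau_p$ is at most $p$. Theorem 3.2 adds that if any admissible partition has speedup $\sigma'$, then a heaviest one has $1/\sigma\le2/\sigma'+\sqrt{8/\tau_J}$. The same partition serves for all $p$.

In (7), the competitor may be chosen after the flow. This yields bounds that hold for arbitrary coefficients on a grid.

COROLLARY 3.3. *Let $A$ be a dominant nonsingular M-matrix whose variables are points of $\mathbb Z^d$, with only nearest neighbors coupled. Let $L$ be a positive integer, and let $\Pi$ be heaviest among the partitions with blocks of at most $L^d$ variables. Then, for $1\le p\le\infty$,*
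$$\tau_p(\Pi)\le\Big(\frac1L+\frac1p\Big)\tau_J+\sqrt{8\tau_J}.$$

*Proof.* Tile $\mathbb Z^d$ by cubes of side $L$, and shift the tiling by $(k,\dots,k)$ for $k=0,\dots,L-1$. Each position in $E$ is cut by exactly one shift. Thus for every flow $z$ some shift has $z(X')\le1/L$. Now use (7) and Lemmas 2.1(ii) and 3.1, noting that $\tau(Y)\le\tau_J$. □

No choice of partitions lowers the coefficient $1/L$ in general. On a cubic grid of side $\ell$, take off-diagonal entries $-1$ and diagonal entries equal to the degree divided by $\mu$, where $0<\mu<1$. This matrix is Perron scaled, and its graph has $dn(1-1/\ell)$ edges. A set of $k$ lattice points spans at most $dk(1-k^{-1/d})$ edges, by the Loomis–Whitney inequality [11]. So the blocks contain at most $dn(1-1/L)$ edges, and (5) gives $\tau_\infty\ge(1/L-o(1))\tau_J$ as $\ell\to\infty$.

For symmetric matrices, Lemma 2.3 also gives a result on preconditioning that needs no sign condition. Here $\preceq$ is the semidefinite order, and $\kappa$ is the ratio of the largest to the smallest eigenvalue.

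THEOREM 3.4. *Let $A$ be real, symmetric, positive definite, and dominant, and let $\kappa_0=\kappa(D^{-1}A)$. Let $M$ and $M'$ be its block diagonal parts for a heaviest and for an arbitrary admissible partition. Then*
$$M\preceq M'+\sqrt{8\kappa_0}\,A,\qquad \kappa(M^{-1}A)\le2\,\kappa(M'^{-1}A)+2\sqrt{8\kappa_0}.$$

*Proof.* Given a real vector $x$, apply Lemma 2.3 with $\alpha=1$, $f_i=x_i^2$, and $z_{ij}=-a_{ij}x_ix_j$. With $s_{ij}=\operatorname{sign}a_{ij}$, it gives
$$x^T(M-M')x\le2\sum_Ec_{ij}\,|x_i|\,|x_i+s_{ij}x_j| .$$
By dominance, $\sum_Ec_{ij}x_i^2\le x^TDx$ and $\sum_Ec_{ij}(x_i+s_{ij}x_j)^2\le2x^TAx$. Also $x^TDx\le\kappa_0\,x^TAx$, because $\lambda_{\max}(D^{-1}A)\ge1$. The Cauchy–Schwarz inequality now proves the first assertion.

It follows that $\lambda_{\max}(A^{-1}M)\le\lambda_{\max}(A^{-1}M')+\sqrt{8\kappa_0}$. Since $2M-A$ is dominant, $\lambda_{\max}(M^{-1}A)\le2$. Since $A$ and $M'$ have the same diagonal, $\lambda_{\max}(M'^{-1}A)\ge1$. The second assertion follows. □

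### 3.2. Sharpness of the constants.

In the examples below, the admissible blocks are those with at most $m$ variables. For a symmetric matrix, an *edge of weight* $\omega$ means a pair of entries $a_{ij}=a_{ji}=-\omega$.

THEOREM 3.5. (i) *For every $\delta>0$ there are a symmetric dominant nonsingular M-matrix with $\tau_J\ge1/\delta$, a bound $m$, a heaviest partition $\Pi$, and an admissible partition $\Pi'$ such that*
$$\tau_p(\Pi)\ge(1-\delta)\sqrt{8\tau_J}\quad\text{and}\quad\tau_p(\Pi')\le\delta$$
*for $p=\infty$ and for all sufficiently large $p$.*

(ii) *For every finite $p$ and every prescribed $\tau_J>0$ there are a Perron scaled nonsingular M-matrix, a bound $m$, a heaviest partition $\Pi$, and an admissible partition $\Pi'$ such that, with inner Gauss–Seidel iterations,*
$$\tau_p(\Pi)=2\,\tau_p(\Pi')=\frac{2\tau_J}{p+1}.$$

Thus the constant 8 in Theorem 3.2 cannot be lowered at the price of a larger factor. Nor can the factor 2 be lowered at the price of a larger multiple of $\sqrt{\tau_J}$.

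*Proof.* (i) Let $0<\beta<1$ and $\ell\ge2$. Take a complete binary tree with levels $1,\dots,\ell+1$, and assign numbers $\omega_i$ to its vertices. The root has $\omega=1$. An internal vertex $i$ has a *heavy* child with number $\omega_i$ and a *light* child with number $\beta\omega_i$. The edge from a vertex $k$ to its parent has weight $\omega_k$.

Extend each leaf to a path of $s=2^\ell$ vertices, the leaf included, which we call its cluster. Give every cluster edge a weight greater than the total weight of the binary tree. Put $a_{ii}=(2+\beta)\omega_i$ at internal vertices and $a_{ii}=\Omega$ in the clusters. For large $\Omega$, the matrix is irreducibly diagonally dominant, and so it is a nonsingular M-matrix.

Let $m=2s-1$. Let $\Pi'$ consist of the clusters and of one block containing all internal vertices. Let $\Pi$ consist of the components that remain when all edges to light children are removed. Each component is a cluster together with at most $\ell$ internal vertices, so both partitions are admissible. The edges cut by $\Pi$ have total weight
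$$\sum_{j=0}^{\ell-1}\beta(1+\beta)^j=(1+\beta)^\ell-1 .$$

We show that $\Pi$ is heaviest. A better partition could cut no cluster edge. Since $2s>m$, it would put different leaves in different blocks. For such a partition, let $g_i=\omega_i$ if $i$ is a leaf or is joined by uncut edges to a leaf below it, and let $g_i=0$ otherwise. An internal vertex $i$ has at most one child $k$ with $g_k>0$ whose edge to $i$ is uncut. If there is one, then $g_i=\omega_i\ge g_k$. Therefore
$$\sum_{k\text{ child of }i}g_k-g_i\ \le\sum_{\substack{k\text{ child of }i\\ \{i,k\}\text{ cut}}}\omega_k .$$
Summed over the internal vertices, the left side telescopes to at least $(1+\beta)^\ell-1$. The right side sums to the weight of the cut edges. Hence $\Pi$ is heaviest.

Now let $\Omega\to\infty$. The rows of $J$ belonging to the clusters tend to zero. By continuity, $\tau_J$, $\tau_\infty(\Pi)$, and $\tau_\infty(\Pi')$ tend to their values for the principal submatrix $A_0$ on the internal vertices, with the induced partitions. In particular $\tau_\infty(\Pi')\to0$.

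The Jacobi matrix of $A_0$ has a positive eigenvector equal to $(1+\beta)^{-j/2}\sin\frac{\pi j}{\ell+1}$ on level $j$, with eigenvalue
$$\frac{2\sqrt{1+\beta}}{2+\beta}\cos\frac{\pi}{\ell+1}.$$
Perron scaling thus multiplies all edges between two consecutive levels by the same number. After this scaling, the edges cut by $\Pi$ carry the fraction $\beta/(1+\beta)$ of the weight. By (5), the matrix $A_0$ satisfies
$$\frac{\tau_\infty(\Pi)}{\sqrt{8\tau_J}}\ge\frac{\beta}{1+\beta}\sqrt{\frac{\tau_J}8}.$$
As $\ell\to\infty$, we have $1/\tau_J\to-\frac12\log\big(1-\beta^2/(2+\beta)^2\big)$. This is asymptotic to $\beta^2/8$ as $\beta\to0$, so the right side above tends to one.

Choose $\beta$ small, then $\ell$ large, then $\Omega$ large, to obtain the assertion for $p=\infty$ with strict inequalities. It holds for large $p$ because $T_p\to T_\infty$.

(ii) Let $m=p+1$, $n=2m$, and $\mu=e^{-1/\tau_J}$. Let $A$ have unit diagonal and entries $a_{ij}=-\mu$ along the directed cycle
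$$1\to3\to\cdots\to n-1\to2\to4\to\cdots\to n\to1 .$$
Every admissible partition cuts at least two positions. So the partition $\Pi$ into odd and even indices is heaviest.

This partition cuts the only two positions below the diagonal, so $B=I$. Each row of $T_p$ then has one nonzero entry. The only cycle in the graph of $T_p$ is $1\to n-1\to2\to n\to1$, with entries $\mu^p,\mu,\mu^p,\mu$. Hence $\rho(T_p)^4=\mu^n$ and $\tau_p(\Pi)=4\tau_J/n$.

Let $\Pi'$ cut $(1,3)$ and $(2,4)$ instead. Each of its two blocks is a directed path on $m$ vertices with $p-1$ positions above the diagonal. Thus $(B^{-1}C)^p=0$ and $T_p=T_\infty$. The only flow is the uniform one, so Lemma 2.1(ii) gives $\tau_p(\Pi')=2\tau_J/n$. □

These examples do not depend on how ties are broken. If the entries cut by $\Pi$ are multiplied by a number slightly less than one, the matrix stays dominant and $X_\Pi$ becomes the only cut of least weight. The spectral radii change arbitrarily little.

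### 3.3. Practical considerations.

So far the number of blocks has been free. With one block on each of $K$ processors, the outcome depends on the imbalance allowed, and there is an exact threshold.

PROPOSITION 3.6. *Let $K\ge2$, and restrict $\Pi$ and $\Pi'$ to partitions into at most $K$ blocks of at most $m$ variables, with $\Pi$ heaviest among these.*

(i) *If $m\ge2n/(K+1)$, Theorems 3.2 and 3.4 remain true.*

(ii) *Let $n=(K+1)s$ for an integer $s$, and let $n/K\le m<2s$. For every prescribed $\tau_J>0$ and $\delta>0$, there is a symmetric dominant nonsingular M-matrix for which*
$$\tau_\infty(\Pi)\ge\frac{2s-m}{s-1}\,\tau_J,\qquad\text{while}\quad\tau_\infty(\Pi')\le\delta\ \text{ for some }\Pi'.$$

*Proof.* (i) If a partition has more than $K$ blocks, its two smallest contain at most $2n/(K+1)$ variables together. They can be merged without increasing the weight of the cut. So $\Pi$ is also heaviest when the number of blocks is free.

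(ii) Let $A$ be the direct sum of matrices $A_0,\dots,A_K$ of order $s$. In $A_0$, all off-diagonal entries are $-1$ and the diagonal entries are $(s-1)e^{1/\tau_J}$. In the others, all off-diagonal entries are $-s^2$ and the diagonal entries are $\Omega$. For large $\Omega$, the matrix is dominant and has the prescribed $\tau_J$.

Since $K(m-s)\ge s$, it is possible to leave $A_1,\dots,A_K$ uncut, and a heaviest partition must do so. These summands lie in different blocks because $m<2s$. Hence $A_0$ is divided into parts of at most $m-s$ variables. The uniform flow on $A_0$ has $R(z)=1/\tau_J$ and $z(X_\Pi)\ge(2s-m)/(s-1)$, which gives the first inequality.

Let $\Pi'$ be obtained by exchanging the roles of $A_0$ and $A_1$. Then $\tau_\infty(\Pi')\to0$ as $\Omega\to\infty$. □

Finding a heaviest partition is NP-hard in general [8], and the example after (5) shows that nearly optimal weight gives no guarantee. The proof of Theorem 2.4, however, uses (6) only on the level sets of one vector.

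Suppose that a routine is available which, for any set $U$, returns an admissible partition of $U$ whose cut within $U$ weighs at most $\alpha$ times the minimum. For irreducible $A$, consider the following algorithm.

    Start from any admissible partition Π.
    While the cut of Π is not empty
        Compute λ = ρ(M⁻¹N), and positive right and left
            null vectors v and w of M − N/λ.
        For each of the at most n nonempty sets U = {i : v_i w_i > t}
            Remove U from the blocks of Π, and partition U by the routine.
        If one of these candidates has a lighter cut, let it replace Π.
        Otherwise stop.

PROPOSITION 3.7. *Let $A$ be an irreducible dominant nonsingular M-matrix. The algorithm terminates, and its output $\Pi$ satisfies, for every admissible $\Pi'$ and every $p$,*
$$\tau_\infty(\Pi)\le\alpha\big(\tau_\infty(\Pi')+\sqrt{8\tau_J}\big),\qquad\tau_p(\Pi)\le(\alpha+1)\,\tau_p(\Pi')+\alpha\sqrt{8\tau_J}.$$

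*Proof.* If $X=X_\Pi$ is nonempty, then $\tau(X)>0$, since every position lies on a cycle. In the proof of Lemma 2.1 take $s=1/\tau(X)$ on $X$ and $s=0$ elsewhere. By (4) and Lemma 2.1(ii), the irreducible matrix $G$ has spectral radius one. As $M-N/\lambda=D(I-G)$, the vectors $v$ and $w$ exist, and $v$ and $Dw$ are Perron vectors of $G$. The flow constructed in that proof satisfies $z(X)=\tau(X)R(z)$, and $q_i/a_{ii}$ is proportional to $v_iw_i$.

The weight of the cut decreases at each replacement, so the algorithm terminates. If the final cut is empty, then $\tau_\infty(\Pi)=0$. Otherwise no candidate is lighter, which implies (6) on all level sets of $q_i/a_{ii}$. Lemma 2.3 and (8) give $z(X)\le\alpha\big(z(X_{\Pi'})+\sqrt{8R(z)}\big)$. Division by $R(z)$ proves the first bound, and Lemma 3.1 gives the second. □

We make no claim that the number of replacements is polynomial in $n$.

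## 4. The effect of scaling.

Diagonal scaling leaves the spectral radii unchanged, but it changes which entries are large. We first show that some condition such as dominance is needed, even for symmetric matrices with unit diagonal.

EXAMPLE 4.1. Let $0<\mu<1$, and let $A$ have unit diagonal. Join variables 1 and 2 by an edge of weight $\mu$, and join each of them to $k$ further variables of its own by edges of weight $2/k$. Then $\mu\le\rho(J)\le\mu+2/\sqrt k$, so $A$ is a nonsingular M-matrix for large $k$.

Let $m=k+1$. A partition that keeps 1 and 2 together cuts at least $k+1$ of the small edges. Hence the heaviest partition $\Pi$ consists of the two stars. The flow on the cycle $1\to2\to1$ and Lemma 3.1 give, for every $p$,
$$\tau_p(\Pi)\ge-1/\log\mu=(1-o(1))\,\tau_J\qquad(k\to\infty).$$
On the other hand, let $\Pi'$ consist of $\{1,2\}$ and singletons. Then $\|M^{-1}N\|_2\le2/((1-\mu)\sqrt k)$, so $\tau_\infty(\Pi')\to0$.

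Thus the heaviest partition gains essentially nothing over the point Jacobi method, while another gains without bound. The same argument applies if the entries $-2/k$ are deleted from rows 1 and 2. That matrix is dominant by rows, so dominance by rows alone is not enough.

Perron scaling halves the additive term in Theorem 3.2, and one may ask whether some other weighting of the entries removes it. For general admissible collections, none can reduce it by more than a further factor of two.

THEOREM 4.2. *Let $\delta>0$.*

(i) *There are a symmetric Perron scaled nonsingular M-matrix with $\tau_J\ge1/\delta$, a bound $m$ on the block size, a heaviest partition $\Pi$, and an admissible $\Pi'$ with $\tau_\infty(\Pi)\ge(1-\delta)\sqrt{2\tau_J}$ and $\tau_\infty(\Pi')\le\delta$.*

(ii) *There is a symmetric tridiagonal dominant nonsingular M-matrix with $\tau_J\ge1/\delta$ and the following property. Whatever positive weights are assigned to the positions in $E$, there are a collection of admissible blocks, a partition $\Pi$ that is heaviest for these weights, and an admissible $\Pi'$ with*
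$$\tau_\infty(\Pi)\ge\tau_\infty(\Pi')+(1-\delta)\sqrt{\tau_J/2}.$$

*Proof.* Let $\mu=e^{-\epsilon}=1/\cosh\theta$ with $\theta>0$, so that $\theta\sim\sqrt{2\epsilon}$ as $\mu\to1$. The equations $x_j=\frac\mu2(x_{j-1}+x_{j+1})$, $1\le j\le r$, with $x_0=1$ and $x_{r+1}=0$, have the solution $x_j=\sinh((r+1-j)\theta)/\sinh((r+1)\theta)$. Hence

$$x_1\to e^{-\theta},\qquad x_r\to0\qquad(r\to\infty). \tag{12}$$

(i) Take a path with vertices $0,\dots,\ell+1$. Its last edge has weight $\Omega>1$, and the others have weight one. Put $a_{ii}=\mu^{-1}\sum_jc_{ij}$, so that $A$ is Perron scaled and $\tau_J=1/\epsilon$. Let $m=\ell+1$. Some edge must be cut, so the partition $\Pi$ that cuts only $\{0,1\}$ is heaviest. Let $\Pi'$ cut only $\{\ell-1,\ell\}$.

As $\Omega\to\infty$, the entry $(\ell,\ell-1)$ of $J$ tends to zero. Neither partition separates $\ell$ from $\ell+1$. So the spectral radii of both matrices $T_\infty$ tend to those for the principal submatrix on $\{0,\dots,\ell-1\}$. For $\Pi'$ the limit is zero. For $\Pi$, the square of the limit is $\mu x_1$ with $r=\ell-1$. Letting $\ell\to\infty$, we obtain $\tau_\infty(\Pi)\to2/(\theta+\epsilon)$, which is asymptotic to $\sqrt{2\tau_J}$ as $\mu\to1$.

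(ii) Let $A=\operatorname{tridiag}(-\mu/2,\,1,\,-\mu/2)$ have order $n=4\ell+2$. Give the edge $e_j=\{j,j+1\}$ the sum of the weights assigned to its two positions. Let $e_k$ have least weight among $e_{\ell+1},\dots,e_{3\ell+1}$. After a reflection we may assume that $k\le2\ell+1$. Define partitions into intervals by
$$\Pi=\{[1,k-1],\ \{k\},\ [k+1,n]\},\qquad\Pi'=\{[1,k-1],\ [k,k+\ell],\ [k+\ell+1,n]\},$$
and call a set admissible if it lies in a block of $\Pi$ or of $\Pi'$. Every admissible partition cuts $e_{k-1}$ and at least one of $e_k,\dots,e_{k+\ell}$. Hence $\Pi$ is heaviest.

The nonzero columns of $T_\infty$ belong to the endpoints of the cut edges, so $\rho(T_\infty)$ is the spectral radius of the principal submatrix on those endpoints. All blocks except $\{k\}$ have at least $\ell$ variables. By (12), as $\ell\to\infty$ these submatrices tend, uniformly in $k$, to
$$\begin{pmatrix}0&e^{-\theta}&0\\ \mu/2&0&\mu/2\\0&e^{-\theta}&0\end{pmatrix}\quad\text{for }\Pi,\qquad\begin{pmatrix}0&e^{-\theta}\\e^{-\theta}&0\end{pmatrix}\oplus\begin{pmatrix}0&e^{-\theta}\\e^{-\theta}&0\end{pmatrix}\quad\text{for }\Pi'.$$
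Thus $\tau_\infty(\Pi)-\tau_\infty(\Pi')\to2/(\theta+\epsilon)-1/\theta$, while $\tau_J\to1/\epsilon$. As $\mu\to1$, this difference is asymptotic to $\sqrt{1/(2\epsilon)}$. Choose $\mu$ near one and then $\ell$ large. □

## 5. Concluding remarks.

For dominant nonsingular M-matrices and disjoint blocks of bounded size, keeping the greatest possible weight inside the blocks costs at most $\sqrt{8\tau_J}$ extra outer iterations with exact solves. With finitely many inner iterations, at most a further factor of two is lost. Neither constant can be improved. The rule should be applied after the matrix has been scaled to be dominant, and on $K$ processors the guarantee requires in general that blocks of $2n/(K+1)$ variables be allowed.

Three questions remain open. Our example for the factor two is nonsymmetric and uses Gauss–Seidel inner iterations, so a smaller factor may hold for symmetric matrices. The best additive term attainable by any weighting lies asymptotically between $\sqrt{\tau_J/2}$ and $\sqrt{2\tau_J}$. Finally, we have not treated the overlapping blocks of [14, §4].

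## REFERENCES

[1] A. BERMAN AND R. J. PLEMMONS, *Nonnegative Matrices in the Mathematical Sciences*, Academic Press, New York, 1979.

[2] J. CHEEGER, *A lower bound for the smallest eigenvalue of the Laplacian*, in Problems in Analysis, Princeton University Press, Princeton, NJ, 1970, pp. 195–199.

[3] T. M. COVER AND J. A. THOMAS, *Elements of Information Theory*, 2nd ed., Wiley, Hoboken, NJ, 2006.

[4] J. K. CULLUM, K. JOHNSON, AND M. TŮMA, *Effects of problem decomposition (partitioning) on the rate of convergence of parallel numerical algorithms*, Numer. Linear Algebra Appl., 10 (2003), pp. 445–465.

[5] M. D. DONSKER AND S. R. S. VARADHAN, *On a variational formula for the principal eigenvalue for operators with maximum principle*, Proc. Nat. Acad. Sci. U.S.A., 72 (1975), pp. 780–783.

[6] I. S. DUFF AND K. KAYA, *Preconditioners based on strong subgraphs*, Electron. Trans. Numer. Anal., 40 (2013), pp. 225–248.

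[7] D. FRITZSCHE, A. FROMMER, AND D. B. SZYLD, *Extensions of certain graph-based algorithms for preconditioning*, SIAM J. Sci. Comput., 29 (2007), pp. 2144–2161.

[8] M. R. GAREY AND D. S. JOHNSON, *Computers and Intractability*, W. H. Freeman, San Francisco, 1979.

[9] P. J. LANZKRON, D. J. ROSE, AND D. B. SZYLD, *Convergence of nested classical iterative methods for linear systems*, Numer. Math., 58 (1991), pp. 685–702.

[10] V. LEMPITSKY, C. ROTHER, S. ROTH, AND A. BLAKE, *Fusion moves for Markov random field optimization*, IEEE Trans. Pattern Anal. Mach. Intell., 32 (2010), pp. 1392–1405.

[11] L. H. LOOMIS AND H. WHITNEY, *An inequality related to the isoperimetric inequality*, Bull. Amer. Math. Soc., 55 (1949), pp. 961–962.

[12] J. O'NEIL AND D. B. SZYLD, *A block ordering method for sparse matrices*, SIAM J. Sci. Statist. Comput., 11 (1990), pp. 811–823.

[13] M. SOSONKINA, B. UÇAR, AND Y. SAAD, *Hypergraph partitioning for parallel iterative solution of general sparse linear systems*, Tech. report, Minnesota Supercomputing Institute, University of Minnesota, Minneapolis, MN, 2007.

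[14] D. B. SZYLD AND M. T. JONES, *Two-stage and multisplitting methods for the parallel solution of linear systems*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 671–679.

[15] R. S. VARGA, *Matrix Iterative Analysis*, Prentice-Hall, Englewood Cliffs, NJ, 1962.

[16] E. VECHARYNSKI, Y. SAAD, AND M. SOSONKINA, *Graph partitioning using matrix values for preconditioning symmetric positive definite systems*, SIAM J. Sci. Comput., 36 (2014), pp. A63–A87.
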